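# On the Value of the Optimal Class-to-Sample Ratio for Supervised Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised pre-training dataset of size $N$ can be divided into $K$ classes of $n$ samples in many ways. Zhang et al. (2023) observed that the best ratio $K/n$ hardly changes with $N$, and explained this by minimizing an upper bound. We ask whether the ratio is invariant for the risk itself, and which property of the data it measures. We answer both questions for linear features and a softmax teacher with a continuum of classes on Gaussian inputs. To second order, the expected downstream excess risk of cross-entropy pre-training is proportional to $N^{-1}(\kappa+\alpha/K+\beta/n)$, with explicit positive coefficients. Its minimizer over all designs satisfies $K/n\to\alpha/\beta$. We also find the corresponding expansion for the best possible algorithm, which has a strictly smaller invariant ratio. In product models this ratio grows linearly with the feature dimension, while that of cross-entropy grows exponentially. Both ratios can be estimated from one pre-training run.

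## 1 Introduction

Collecting a supervised pre-training dataset requires a choice between more classes and more samples per class. Zhang, Wang, Hu, Koh and Ratner [1] studied this choice at a fixed budget $N=Kn$ and proposed that the best class-to-sample ratio $K/n$ does not depend on $N$. Their argument minimizes a risk bound whose design-dependent part is $c_1/\sqrt n+c_2/\sqrt K$.

The minimizer of a bound need not be near the minimizer of the risk, and sharper analyses of related models do not support this law. Optimal rates for learning a shared subspace are constant over a wide range of designs [2]. For one-step meta-learning of linear regressions, the best $n$ does not grow with the budget [3]. This leaves a natural question: **does the true risk of pre-training have an invariant optimal ratio, and if so, what is its value?**

We study this question in a model where the risk has order $1/N$, with the same leading constant for every design in which $K$ and $n$ grow polynomially. Neither a sharp rate nor a sharp constant can select a design there. The next term does, and we compute it.

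Our findings are the following.

- We expand the downstream risk of $K$-way cross-entropy pre-training to second order (Theorem 3.1).
- We show that the best ratio among all integer designs converges to an explicit constant, which does not depend on the input dimension (Theorem 3.2).
- We expand the minimax risk to the same order. No algorithm escapes the trade-off, but cross-entropy pays an avoidable penalty for having finitely many classes (Theorem 3.3).
- We relate the ratio to the mutual information between inputs and classes, and estimate it from a single trained model (Section 4).

## 2 Empirical Observations

We run no new experiments. The table converts the fitted optimal numbers of classes in [1, Table 1] into ratios $K^2/N$.

| $N$ | CIFAR10 | FGVCAircraft | Flowers102 | MIT67 | Stanford40 | StanfordDogs |
|---|---|---|---|---|---|---|
| 50K | 0.57 | 1.72 | 3.44 | 0.52 | 0.38 | 1.35 |
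| 100K | 0.76 | 1.38 | 4.29 | 0.62 | 0.43 | 1.54 |

**Observations.** Doubling the budget changes the ratio by at most about a third, whereas a constant optimal $n$ would double it. The ratio varies about tenfold between downstream tasks. It is also reported in [1] that the minimum is shallow. The model below has all three qualitative features.

## 3 Theoretical Understanding

We first describe the model. We then give the risk of cross-entropy pre-training and its best design, and contrast them with those of the best algorithm.

### 3.1 Setup and notation

**Dataset.** Fix $r,q\ge1$, put $p=r+q$, and let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. Classes are indexed by vectors $w\in\mathbb R^r$.

**Assumption 1.** The probability measure $\nu$ on $\mathbb R^r$ has compact support $\mathcal W$ and a density that is continuous almost everywhere.

Define
$$\psi(s)=\log\int e^{w\cdot s}\nu(dw),\qquad A(w)=\log\int e^{w\cdot s-\psi(s)}\gamma_r(ds),$$
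$$\rho_w(s)=e^{w\cdot s-A(w)-\psi(s)},\qquad \pi(dw)=e^{A(w)}\nu(dw).$$
Then $\pi$ is a probability measure, and
$$\int\rho_w\,d\gamma_r=1,\qquad \int\rho_w(s)\,\pi(dw)=1. \tag{1}$$

Let $U$ be an unknown, uniformly random *frame*, that is, a $p\times r$ matrix with orthonormal columns. Class $w$ has input distribution $\rho_w(U^\top x)\gamma_p(dx)$. Equivalently, the population of inputs is Gaussian and is labeled by a softmax over all classes, applied to the features $U^\top x$.

As in data generation process 1 of [1], we draw $W=(w_1,\dots,w_K)$ independently from $\pi$, and then $n$ independent inputs from each class. The learner sees the pairs $(x_i,y_i)$ with $y_i\in[K]$, but not $W$.

**Model.** A feature extractor is a map $x\mapsto\hat U^\top x$, where $\hat U$ is a frame. The logit of class $k$ is $\eta_k\cdot(\hat U^\top x,1)$. We require $|\eta_k|\le R$, for a fixed $R>\max_{\mathcal W}|(w,A(w))|$. Cross-entropy pre-training returns a global minimizer of the empirical cross-entropy over $(\hat U,\eta)$, with any measurable tie-breaking rule.

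**Assumption 2.** The downstream task has finitely many equally likely classes $\tilde w_1,\tilde w_2,\ldots\in\mathcal W$, whose affine span is $\mathbb R^r$.

**Risks.** Let $\mathcal E(\hat U)$ be the downstream population cross-entropy of the best head on $\hat U$, minus that of the best head on $U$. This is the downstream representation error of [1]. Write $\mathcal R_{\rm ce}(K,n)=\mathbb E\,\mathcal E(\hat U)$ for cross-entropy pre-training. Write $\mathcal R_*(K,n)$ for the infimum of this expectation over all algorithms that return a frame, including those that know $\nu$ and the downstream task. By rotational symmetry, $\mathcal R_*$ is also the minimax risk over $U$.

Throughout, $\tau^2=1/K+1/n$. Constants may depend on $p,\nu,R$ and the downstream task, but not on $K$ or $n$.

### 3.2 The risk of cross-entropy pre-training

Let $(w,s)$ have law $\pi(dw)\rho_w(s)\gamma_r(ds)$, and put
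$$e=e(w,s)=w-\nabla\psi(s)=w-\mathbb E[w\mid s].$$
Set $\Sigma_w=\operatorname{Cov}(s\mid w)$, $H_w=\mathbb E[ee^\top\mid w]$ and $H=\mathbb EH_w$. The trade-off is governed by three matrices:
$$\Gamma=\mathbb E\,\Sigma_w^{-1},\qquad V=\mathbb E\big[(H_w-H)H^{-1}(H_w-H)\big],\qquad M=\mathbb E\big[\rho_w(s)\,ee^\top\big].$$
The downstream task enters only through $Q=\frac12\mathbb E\operatorname{Cov}(\tilde w_{\tilde y}\mid\tilde x)$, where $(\tilde x,\tilde y)$ is a downstream example. With $Q_H=H^{-1}QH^{-1}$, define
$$\kappa=\operatorname{tr}(QH^{-1}),\quad \beta=\operatorname{tr}(Q_H\Gamma),\quad \alpha_*=\operatorname{tr}(Q_HV),\quad \alpha=\alpha_*+\operatorname{tr}(Q_HM).$$
Lemma A.1 shows that $\kappa,\beta>0$ and $\alpha>\alpha_*>0$.

> **Theorem 3.1.** Let Assumptions 1 and 2 hold, and fix $\delta,\epsilon>0$. As $N=Kn\to\infty$, uniformly over $\min(K,n)\ge N^\delta$,
> $$\mathcal R_{\rm ce}(K,n)=\frac qN\Big(\kappa+\frac\alpha K+\frac\beta n+O(N^\epsilon\tau^3)\Big).$$

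All proofs are in Appendix A.2.

**Simplifying Theorem 3.1.** With $K_0=\alpha/\kappa$ and $n_0=\beta/\kappa$, the expansion gives
$$\mathcal R_{\rm ce}(K,n)=\frac{q\kappa\,(1+o(\tau^2))}{(K-K_0)(n-n_0)}.$$
The learner behaves as if $K_0$ classes, and $n_0$ samples of every class, were overhead.

**Explaining the trade-off.** Each matrix is a separate cost.

- $\Gamma/n$ is the cost of estimating each class's head from $n$ samples.
- $V/K$ is the cost of drawing classes that are unequally informative.
- $M/K$ is the cost of normalizing the softmax over the sampled classes instead of all classes.

### 3.3 Balancing the two diversities: the value of the ratio

The next result optimizes over every design, including those with bounded $K$ or $n$.

> **Theorem 3.2.** Let Assumptions 1 and 2 hold, and let $(K_N,n_N)$ minimize $\mathcal R_{\rm ce}(K,n)$ over positive integers with $Kn\le N$. Then
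> $$\frac{K_N}{n_N}\longrightarrow \bar x_{\rm ce}:=\frac\alpha\beta=\frac{\operatorname{tr}(Q_H(V+M))}{\operatorname{tr}(Q_H\Gamma)},$$
> and the minimum equals $q\kappa N^{-1}+(2q\sqrt{\alpha\beta}+o(1))N^{-3/2}$.

Thus the law $K\propto\sqrt N$ of [1] holds asymptotically for the risk itself, although the curve differs from their bound. At ratio $t=K/n$, the design-dependent part of that bound is $N^{-1/4}(c_1t^{1/4}+c_2t^{-1/4})$. For the true risk it is asymptotic to
$$qN^{-3/2}\big(\beta t^{1/2}+\alpha t^{-1/2}\big).$$

### 3.4 When the algorithm can be chosen: a contrasting case

Finitely many classes leave the pooled inputs slightly non-Gaussian along $U$. Cross-entropy ignores this information, and one further step uses it.

Let $\hat w_k$ be the trained slopes and $\hat p(k\mid x)$ the trained probabilities. The negative gradient of the $i$-th loss with respect to its features is
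$$\hat g_i=\hat w_{y_i}-\sum_k\hat p(k\mid x_i)\hat w_k.$$
Write $\operatorname{av}$ for an average over the indicated index, and put $\hat H=\operatorname{av}_i\hat g_i\hat g_i^\top$. Let $(h_j)$ be an orthonormal basis, in $L^2(\gamma_r)$, of the mean-zero polynomials of degree at most $m$. The *degree-$m$ correction* returns a frame for the row space of
$$\hat U^\top+\hat H^{-1}\sum_j\hat c_j\Phi_j(\hat U), \tag{2}$$
where
$$\hat c_j=\operatorname{av}_i h_j(\hat U^\top x_i),\qquad \Phi_j(\hat U)=\operatorname{av}_i\nabla h_j(\hat U^\top x_i)\,x_i^\top(I-\hat U\hat U^\top).$$
If $\hat H$ is singular, it returns $\hat U$. This is one preconditioned ascent step on $\frac12\sum_j\hat c_j^2$, a moment index of the kind used in projection pursuit [4]. It uses neither $\nu$ nor the downstream task.

> **Theorem 3.3.** Let Assumptions 1 and 2 hold.
>
> (a) There are $c,C>0$ such that $\mathcal R_*(K,n)\ge q(\kappa+c\tau^2)/(Kn+C)$ for all $K,n\ge1$.
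>
> (b) In the regime of Theorem 3.1,
> $$\mathcal R_*(K,n)=\frac qN\Big(\kappa+\frac{\alpha_*}K+\frac\beta n+o(\tau^2)\Big).$$
> The degree-$m$ correction satisfies Theorem 3.1 with a constant $\alpha_m$ in place of $\alpha$, and $\alpha_m\to\alpha_*$ as $m\to\infty$.
>
> (c) Theorem 3.2 holds for $\mathcal R_*$ with $\alpha_*$ in place of $\alpha$. The limiting ratio is $\bar x_*=\alpha_*/\beta<\bar x_{\rm ce}$.

The costs $\Gamma$ and $V$ therefore belong to the data, while $M$ belongs to the training objective.

## 4 Interpretation and Application

We now examine the size of the ratio and show how to estimate it.

### 4.1 What does the ratio measure?

In general the ratio depends on the downstream task through $Q$. This dependence disappears when the population of classes is symmetric. Let $\mathcal I=\mathbb E\log\rho_w(s)$ be the mutual information between a class and one of its inputs, given $U$.

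> **Proposition 4.1.** Suppose $\nu$ is invariant under permutations and sign changes of coordinates. For every downstream task satisfying Assumption 2,
> $$\bar x_*=\frac{\operatorname{tr}V}{\operatorname{tr}\Gamma},\qquad \bar x_{\rm ce}-\bar x_*=\frac{\operatorname{tr}M}{\operatorname{tr}\Gamma}\ge\frac{e^{\mathcal I}-1}{\operatorname{tr}\Gamma}.$$
> If $\nu=\nu_1^{\otimes r}$ with $\nu_1$ symmetric, then
> $$\bar x_*=\frac{V_1+(r-1)u^2/H_1}{\Gamma_1},\qquad \bar x_{\rm ce}=\bar x_*+\frac{M_1}{\Gamma_1}z^{r-1}.$$
> Here $H_1,\Gamma_1,V_1,M_1$, $u=\mathbb E\big[(\mathbb E[e\mid w])^2\big]>0$ and $z=\mathbb E\rho_w(s)>1$ are computed for $\nu_1$.

The quantity $e^{\mathcal I}$ is an effective number of classes that one input can distinguish. Cross-entropy has a class overhead that grows with this number. In product models, the ratio of the best algorithm grows only with the number of features.

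### 4.2 Predicting the ratio from one run

The extrapolation method of [1] trains at three ratios and fits a curve. In our model one run suffices, at any ratio allowed by Theorem 3.1.

Let $\hat\Sigma_k$ be the empirical covariance of the learned features in class $k$, and let $\hat H_k$ be the average of $\hat g_i\hat g_i^\top$ over that class. Put
$$\hat\Gamma=\operatorname{av}_k\hat\Sigma_k^{-1},\qquad \hat V=\operatorname{av}_k(\hat H_k-\hat H)\hat H^{-1}(\hat H_k-\hat H),\qquad \hat M=\operatorname{av}_iK\hat p(y_i\mid x_i)\hat g_i\hat g_i^\top.$$
Let $\hat Q$ be half the second moment of the feature gradient on the downstream distribution, under the best head on $\hat U$.

> **Proposition 4.2.** In the regime of Theorem 3.1, substituting $\hat H,\hat\Gamma,\hat V,\hat M,\hat Q$ into the formulas for $\bar x_{\rm ce}$ and $\bar x_*$ gives errors $O_{\mathbb P}(N^\epsilon\tau)$.

Under the symmetry of Proposition 4.1, one may take $\hat Q=I$ and use no downstream data.

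## 5 Related Work

The closest work is [1], which introduced the sampling scheme and the invariance law that we study. Class diversity also enters the upper bounds of [5]. For shared linear subspaces, [2] and [6] give optimal rates, in [6] up to constant factors. Such results cannot separate the designs compared here, whose risks have ratio tending to one. Tinati and Tu [7] give first-order asymptotics of the downstream risk after pre-training a parameter of fixed dimension. We need the next order, with a growing number of heads. Cioba et al. [3] optimize an explicit risk expansion for a different learner, whose trade-off is already present at first order.

Several ingredients are classical. Comparing efficient procedures by their next term is the deficiency of Hodges and Lehmann [8]. The matrix $V$ plays the role of statistical curvature [9], and $\Gamma$ that of missing information [10]. Variance terms of relative order $1/n$ are studied for panel data in [11]. The matrix $M$ is analogous to the loss from finitely many negatives in noise-contrastive estimation, which is bounded in [12]. Our control of the heads in the maximum norm is in the spirit of [13]. Our information inequality adapts the weighted and equivariant van Trees arguments of [14, 15].

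To our knowledge, the two risk expansions, the convergence of the optimal ratio and the separation between $\bar x_{\rm ce}$ and $\bar x_*$ are new.

## 6 Conclusion

In a softmax teacher model, the optimal class-to-sample ratio converges for the true downstream risk. Its limit is the quotient of two overheads, one in classes and one in samples per class. Both are positive for the best algorithm, and cross-entropy adds a class overhead that can be exponential in the feature dimension.

## A Appendix

### A.1 Limitations

The dimensions are fixed, the features are linear and have the correct width, and the downstream head is fitted on the population. The proofs use rotational symmetry, and the correction (2) uses Gaussianity. We make no claim for deep networks, where estimating many heads may bias the features. The gain from choosing the ratio is of second order, and we do not quantify how large $N$ must be as a function of $r$.

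### A.2 Proofs of theoretical results

#### A.2.1 Preliminaries

Given an algorithm, rotate all inputs by an independent Haar orthogonal matrix, run the algorithm, and rotate its output back. The new algorithm is *equivariant*: rotating the data rotates the law of the output. Its risk at every fixed $U$ equals the original averaged risk. This operation preserves empirical minimizers and commutes with (2).

We may therefore assume equivariance and fix $U=(I,0)^\top$. Then $x_i=(s_i,\xi_i)$, where the $\xi_i\sim\gamma_q$ are independent of each other and of $(W,\mathbf s)$, with $\mathbf s=(s_i)_{i\le N}$. Samples $1,\dots,n$ belong to class 1. Put
$$e_i=e(w_{y_i},s_i),\quad S=\sum_ie_i\xi_i^\top,\quad \bar H=\operatorname{av}_kH_{w_k},\quad \bar\rho=\operatorname{av}_k\rho_{w_k},\quad \eta_k^*=(w_k,-A(w_k)).$$
For $w\in\mathcal W$ we have $|e|\le2R$ and $|\log\rho_w(s)|\le C(1+|s|)$. In particular, the classes are uniformly sub-Gaussian.

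We use $|\cdot|$ for the Frobenius norm. For random vectors or matrices with $r$ rows, write $\langle Z,Z'\rangle_Q=\mathbb E\operatorname{tr}(QZZ'^\top)$, with norm $\|\cdot\|_Q$.

Divide $P=\hat U\hat U^\top$ into blocks of sizes $r$ and $q$, and set
$$X=P_{12},\qquad \theta=\operatorname{tr}P_{22}=\operatorname{tr}(I-P_{11})=|(I-P)U|^2.$$
Then $XX^\top=P_{11}-P_{11}^2$, so $|X|^2\le\theta$. If $\theta\le1/2$, the learned subspace is the row space of a unique matrix $(I,B)$, and
$$X=(I+BB^\top)^{-1}B,\qquad \theta\le|B|^2\le2\theta,\qquad |X|^2\ge\theta/2.$$
In this case we may use the features $s+B\xi$. Converting a head on them into a head on $\hat U^\top x$ multiplies its norm by at most $\sqrt{1+|B|^2}$.

**Lemma A.1.** The matrices $\Sigma_w$ and $H_w$ are uniformly positive definite on $\mathcal W$, and $\Gamma,V,M,Q\succ0$.

*Proof.* Since $\nu$ has a density, $\nabla^2\psi=\operatorname{Cov}(w\mid s)\succ0$. So $u\cdot e(w,s)$ is nonconstant in $s$ for each unit vector $u$, which gives $H_w,M\succ0$. Each class has a density, so $\Sigma_w,\Gamma\succ0$. Uniformity follows from compactness. The downstream posterior charges every class, so Assumption 2 gives $Q\succ0$.

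If $u^\top Vu=0$, then $u^\top H_wu$ is constant on a set of positive Lebesgue measure. Its defining formula is real analytic on all of $\mathbb R^r$, so it is constant everywhere. But it is at least $(|u\cdot w|-R)^2$ when $|u\cdot w|>R$, a contradiction. ∎

**Lemma A.2.**

(a) Take any finite list of equally likely classes in $\mathcal W$, and let $\lambda$ be the smallest eigenvalue of its covariance matrix. Every feasible model has excess population cross-entropy at least $c\lambda\theta$, where $c$ does not depend on the list. In particular, $\mathcal E\ge c\theta$.

(b) For a large constant $C_0$, the matrix $Y=(1-C_0\theta)_+^2X$ satisfies
$$\operatorname{tr}(QYY^\top)\le\mathcal E\le\operatorname{tr}(QYY^\top)+C\theta^2.$$

*Proof.* (a) The excess is the expected Kullback–Leibler divergence between the true and fitted softmax distributions. On $|x|\le1$, the logits are bounded and the input density is bounded below. By Taylor's formula, the divergence there is at least a constant times the variance of the logit differences under a uniform class.

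These differences are affine in $x$, with slopes $b_k=\hat U\hat w_k-Uw_k$. Integrating over the ball gives the lower bound $c\operatorname{av}_k|b_k-\bar b|^2$, where bars denote averages over the list. Projecting by $I-P$ bounds this below by
$$c\operatorname{av}_k|(I-P)U(w_k-\bar w)|^2\ge c\lambda\theta.$$

(b) The downstream loss on $s+B\xi$ is smooth and even in $B$. It is convex in the heads, with positive definite Hessian modulo common shifts. Fix the sum of the heads at its true value. By the implicit function theorem, the minimizing heads are smooth and even in $B$ near zero, and they are feasible there. The minimum is thus smooth and even, with Hessian $2Q\otimes I$ at zero. Hence
$$\mathcal E=\operatorname{tr}(QBB^\top)+O(|B|^4)=(1+O(\theta))\operatorname{tr}(QXX^\top).$$
For large $C_0$ this proves both inequalities when $\theta\le1/C_0$. Otherwise $Y=0$ and $0\le\mathcal E\le C$. ∎

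**Lemma A.3.** For every equivariant algorithm and all $K,n$,
$$\mathbb E[YS^\top\mid W]=qI+O(\mathbb E[\theta\mid W]). \tag{3}$$

*Proof.* Let $\Delta$ be an $r\times q$ matrix of norm one, and put
$$O_t=\exp\left(t\begin{pmatrix}0&-\Delta\\ \Delta^\top&0\end{pmatrix}\right).$$
Rotating the data by $O_t$ replaces $U$ by $O_tU$. Since $(O_tU)^\top x=s+t\Delta\xi+O(t^2)$, the score at $t=0$, given $W$, is $\operatorname{tr}(S\Delta^\top)$.

By equivariance, the same rotation replaces $P$ by $O_tPO_t^\top$. At $t=0$,
$$\dot X=P_{11}\Delta-\Delta P_{22},\qquad \dot\theta=2\operatorname{tr}(X\Delta^\top),$$
so $\dot Y=\Delta+O(\theta)$. Differentiate the conditional mean of $Y$ in both ways, which the sub-Gaussian tails permit. This gives
$$\mathbb E[Y\operatorname{tr}(S\Delta^\top)\mid W]=\Delta+O(\mathbb E[\theta\mid W]).$$
Take $\Delta$ to be the $(b,j)$ matrix unit, read off entry $(a,j)$, and sum over $j$. ∎

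#### A.2.2 Proof of Theorem 3.1

An event holds *with high probability* if its complement has probability smaller than every fixed power of $1/N$. In the rest of the appendix, $Z\prec a$ and $Z=O_\prec(a)$ mean that $|Z|\le N^\epsilon a$ with high probability, for every $\epsilon>0$. Note that $N^{-1/2}\le\tau^2\le2N^{-\delta}$.

We repeatedly use the following consequence of the Marcinkiewicz–Zygmund and Markov inequalities, also conditionally on $W$ or on $(W,\mathbf s)$.

**(T)** An average of $j$ independent centered variables, with bounded moments of every order, is $O_\prec(j^{-1/2})$.

A union bound makes (T) uniform over polynomially many indices. With high probability $\max_i|x_i|\le(\log N)^{2/3}$, so $e^{C(1+|x_i|)}\prec1$. Let $\mathcal B=\{s:|s|\le(\log N)^{2/3}\}$. A polynomially fine net makes (T) uniform over $s\in\mathcal B$ for the functions below, whose gradients are $O_\prec(1)$.

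**Step I. Localize the minimizer.** After subtracting $\log K$, each loss is bounded by $C(1+|x_i|)$. It is also $C(1+|x_i|)$-Lipschitz in $(\hat U,\eta)$, with the maximum norm on the heads. A $1/N$-net of the parameters has logarithmic size $O(K\log N)$.

Given $W$, sub-Gaussian concentration therefore bounds the uniform difference between empirical and population loss by $O_\prec(\sqrt{K/N})=O_\prec(n^{-1/2})$. The covariance of the $w_k$ is bounded below with high probability, so Lemma A.2(a) gives $\theta\prec n^{-1/2}$. Hence the coordinate $\hat B$ of the minimizer satisfies $|\hat B|<n^{-1/5}$ with high probability.

**Step II. Expand the heads.** Put $\phi_i=(s_i+B\xi_i,1)$ and
$$a_{ik}=\frac{e^{\eta_k\cdot\phi_i}}{\operatorname{av}_le^{\eta_l\cdot\phi_i}},\qquad L(B,\eta)=-\operatorname{av}_i\log a_{iy_i}.$$
On heads use the inner product $\langle u,v\rangle=\operatorname{av}_ku_k\cdot v_k$, its norm $\|\cdot\|_2$, and $\|v\|_\infty=\max_k|v_k|$. The gradient $G$ and Hessian $J$ of $L$ in $\eta$ are
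$$G_k=\operatorname{av}_ia_{ik}\phi_i-\operatorname{av}_{i:y_i=k}\phi_i,$$
$$(Jv)_k=D_kv_k-\operatorname{av}_i\big[a_{ik}\phi_i\phi_i^\top\operatorname{av}_la_{il}v_l\big],\qquad D_k=\operatorname{av}_ia_{ik}\phi_i\phi_i^\top. \tag{4}$$
Both take values in $E_0=\{v:\sum_kv_k=0\}$, and $J$ annihilates common shifts.

Work in the region $|B|\le n^{-1/5}$, $\|\eta-\eta^*\|_\infty\le1$. Uniformly there, $a_{ik}^{\pm1}\prec1$, and $\operatorname{av}_i\phi_i\phi_i^\top\succeq cI$ with high probability. Derivatives of $L$ and $G$ of order at most three are sums of products of averages of factors that are $O_\prec(1)$. They are therefore $O_\prec(1)$ in the operator norms induced by $\|\cdot\|_\infty$.

For $v\in E_0$,
$$\langle v,Jv\rangle=\operatorname{av}_i\min_t\operatorname{av}_ka_{ik}(v_k\cdot\phi_i-t)^2\ge c\,(\min_{i,k}a_{ik})\|v\|_2^2.$$
Thus $\|v\|_2\prec\|Jv\|_\infty$. Solving (4) for $v_k$ gives $\|v\|_\infty\prec\|Jv\|_\infty+\|v\|_2$. Consequently,
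$$\|J^{-1}\|_{\infty\to\infty}\prec1\quad\text{on }E_0. \tag{5}$$

At $(0,\eta^*)$ we have $a_{ik}=\rho_{w_k}(s_i)/\bar\rho(s_i)$. The pooled law of the $s_i$ is $\bar\rho\gamma_r$, so
$$\mathbb E[\operatorname{av}_ia_{ik}f(s_i)\mid W]=\int f\rho_{w_k}\,d\gamma_r. \tag{6}$$
Let $\zeta_k=\operatorname{av}_{i:y_i=k}s_i-\mathbb E[s\mid w_k]$, and let $D(w)$ be the second-moment matrix of $(s,1)$ in class $w$. By (6) and (T), at this point
$$G_k=-(\zeta_k,0)+O_\prec(N^{-1/2}),\quad D_k=D(w_k)+O_\prec(N^{-1/2}),\quad \zeta_k\prec n^{-1/2}. \tag{7}$$

It follows that $\|G(B,\eta^*)\|_\infty\prec n^{-1/2}+|B|$. By (5), with high probability the map $\eta\mapsto\eta-J(B,\eta^*)^{-1}G(B,\eta)$ is a contraction of the ball of radius $n^{-1/10}$ about $\eta^*$ in $\eta^*+E_0$, for every $B$ in the region. Its fixed point $\hat\eta(B)$ is smooth, and
$$\|\hat\eta(0)-\eta^*\|_\infty\prec n^{-1/2},\qquad \|\hat\eta(B)-\hat\eta(0)\|_\infty\prec|B|. \tag{8}$$
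By convexity it minimizes $L(B,\cdot)$ globally, and is unique up to common shifts. By (8) it is feasible. So $\hat B$ is an interior minimizer of $F(B)=L(B,\hat\eta(B))$.

Put $v_k=D(w_k)^{-1}(\zeta_k,0)$, whose slope part is $\Sigma_{w_k}^{-1}\zeta_k$. Given $W$, the $\sqrt n\,v_k$ are independent and centered, with bounded moments. Suppose that coefficients $c_k(s)$ depend only on $W$ and $s$, and that they and their gradients are bounded by $e^{C(1+|s|)}$. Then (T) gives
$$\sup_{s\in\mathcal B}|\operatorname{av}_kc_k(s)v_k|\prec N^{-1/2}. \tag{9}$$
By (4), (7) and (9), $Jv=-G+O_\prec(N^{-1/2})$ at $(0,\eta^*)$, and $\operatorname{av}_kv_k\prec N^{-1/2}$. Taylor's formula gives $J(\hat\eta(0)-\eta^*)=-G+O_\prec(1/n)$. Applying (5) after centering $v$, we obtain
$$\|\hat\eta(0)-\eta^*-v\|_\infty\prec\tau^2. \tag{10}$$

**Step III. Expand the features.** Let $\mu(s,\eta)$ and $\Lambda(s,\eta)$ be the mean and covariance of the slopes under the softmax distribution at feature $s$. Their derivatives at $\eta^*$ in direction $v$ have the form in (9), and their second derivatives are $O_\prec(1)$. By (10), replacing $\hat\eta(0)$ with $\eta^*$ changes them by $O_\prec(\tau^2)$ on $\mathcal B$.

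By (1) and (T), both $\bar\rho-1$ and $\nabla\bar\rho$ are $O_\prec(K^{-1/2})$ on $\mathcal B$. Hence
$$\mu(s,\eta^*)=\nabla\psi+\frac{\nabla\bar\rho}{\bar\rho}=\nabla\psi+\nabla\bar\rho+O_\prec(1/K),$$
$$\Lambda(s,\eta^*)=\operatorname{av}_k\frac{\rho_{w_k}}{\bar\rho}\,e(w_k,s)e(w_k,s)^\top+O_\prec(1/K). \tag{11}$$
We have $\nabla F(0)=-\operatorname{av}_ig_i\xi_i^\top$, where $g_i$ is the slope of $\hat\eta_{y_i}(0)$ minus $\mu(s_i,\hat\eta(0))$. These vectors depend only on $(W,\mathbf s)$, and
$$g_i=e_i+\Sigma_{w_{y_i}}^{-1}\zeta_{y_i}-\nabla\bar\rho(s_i)+O_\prec(\tau^2). \tag{12}$$
In particular, $\nabla F(0)\prec N^{-1/2}$.

For a unit direction $\Delta$,
$$\nabla^2F[\Delta,\Delta]=\partial_B^2L[\Delta,\Delta]-\langle\partial_BG[\Delta],J^{-1}\partial_BG[\Delta]\rangle.$$
At $(0,\eta^*)$, each coordinate of $\partial_BG[\Delta]$ is a difference of two averages that are linear in the $\xi_i$, so it is $O_\prec(n^{-1/2})$. By (5) and (8), the second term at $(B,\hat\eta(B))$ is $O_\prec(1/n+|B|^2)$. The first term is
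$$\operatorname{av}_i(\Delta\xi_i)^\top\Lambda(s_i,\eta^*)\Delta\xi_i+O_\prec(\tau^2+|B|).$$
Using (11), (6) and (T), we conclude that, uniformly in the region,
$$\nabla^2F(B)=\bar H\otimes I+O_\prec(\tau^2+|B|).$$

The equation $\nabla F(\hat B)=0$ now gives first $\hat B\prec N^{-1/2}$, and then
$$\hat B=\operatorname{av}_i\bar H^{-1}g_i\xi_i^\top+O_\prec(N^{-1/2}\tau^2).$$
Since $\bar H-H\prec K^{-1/2}$, equation (12) yields $\bar H^{-1}g_i=H^{-1}(e_i+d_i)+O_\prec(\tau^2)$, with
$$d_i=\Sigma_{w_{y_i}}^{-1}\zeta_{y_i}-\frac1K\sum_{k\ne y_i}\Big(\nabla\rho_{w_k}(s_i)+(H_{w_k}-H)H^{-1}e_i\Big). \tag{13}$$
The omitted term $k=y_i$ is $O_\prec(1/K)$. These errors are independent of all the $\xi_i$, so averaging them against $\xi_i^\top$ gains a factor $N^{-1/2}$. Therefore
$$\hat B=T_0+T_1+O_\prec(N^{-1/2}\tau^2),\qquad T_0=\frac{H^{-1}S}N,\quad T_1=H^{-1}\operatorname{av}_id_i\xi_i^\top. \tag{14}$$

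**Step IV. Compute the risk.** Given class 1 and its samples, the summands in (13) for $i=1$ are independent and centered, by (1). Marginally $s_1\sim\gamma_r$, independently of $w_2$. Thus $\nabla\rho_{w_2}(s_1)$ has second moment $M$, and $(H_{w_2}-H)H^{-1}e_1$ has second moment $V$. Their cross moment vanishes because $\mathbb E[e_1\mid s_1,w_2]=0$. It follows that
$$\mathbb Ed_1d_1^\top=\frac\Gamma n+\frac{K-1}{K^2}(M+V),\qquad \|T_1\|_Q^2=\frac qN\Big(\frac\beta n+\frac\alpha K+O(K^{-2})\Big).$$

Since $\theta\prec1/N$ and $Y-\hat B\prec N^{-3/2}$, equation (14) also holds for $Y$. The remainder $Y-T_0-T_1$ has a bounded fourth moment, so the exceptional events are negligible and its norm is $O(N^{\epsilon-1/2}\tau^2)$.

Directly, $\|T_0\|_Q^2=q\kappa/N$. By (3), $\langle Y,T_0\rangle_Q=q\kappa/N+O(N^{\epsilon-2})$. Therefore
$$\|Y\|_Q^2=2\langle Y,T_0\rangle_Q-\|T_0\|_Q^2+\|Y-T_0\|_Q^2=\frac{q\kappa}N+\|T_1\|_Q^2+O(N^{\epsilon-1}\tau^3).$$
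Lemma A.2(b) gives $\mathcal R_{\rm ce}=\|Y\|_Q^2+O(N^{\epsilon-2})$, which completes the proof. ∎

#### A.2.3 Proof of Proposition 4.2

Changing the frame of the learned subspace conjugates all estimated matrices by one orthogonal matrix, and leaves the estimated ratios unchanged. We may therefore take $\hat U^\top=(I+\hat B\hat B^\top)^{-1/2}(I,\hat B)$. Steps II and III give
$$\hat U-U\prec N^{-1/2},\qquad \hat g_i-e_i\prec\tau,\qquad K\hat p(y_i\mid x_i)-\rho_{w_{y_i}}(s_i)\prec\tau.$$
Apply (T) within classes and then across classes. Each of $\hat H,\hat\Gamma,\hat V,\hat M$ is within $O_\prec(\tau)$ of its target. The smoothness shown in Lemma A.2(b) gives $\hat Q-Q\prec N^{-1/2}$. The ratios are smooth functions of these matrices near their targets. ∎

#### A.2.4 Proof of Theorem 3.3(a) and (b)

**Step I. An information inequality.** Consider any equivariant algorithm, with risk $\mathcal R$. Put
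$$T=\operatorname{av}_i\mathbb E[\bar H^{-1}e_i\mid\mathbf s]\,\xi_i^\top,\qquad \kappa_K=\operatorname{tr}(Q\,\mathbb E\bar H^{-1}),\qquad \sigma=\big\|\bar H^{-1}e_1-\mathbb E[\bar H^{-1}e_1\mid\mathbf s]\big\|_Q.$$
The matrix $T$ is the conditional mean of $\bar H^{-1}S/N$ given the data, while $Y$ depends only on the data and independent randomness. Since $\bar H^{-1}$ is bounded and $\mathbb E\theta\le C\mathcal R$, equation (3) gives
$$\langle Y,T\rangle_Q=q\kappa_K/N+O(\mathcal R/N).$$
Also $\operatorname{av}_i\mathbb E[e_ie_i^\top\mid W]=\bar H$. By symmetry between the samples, $\|T\|_Q^2=q(\kappa_K-\sigma^2)/N$. From $\mathcal R\ge\|Y\|_Q^2\ge2\langle Y,T\rangle_Q-\|T\|_Q^2$ we obtain
$$\mathcal R\ge\frac{q(\kappa_K+\sigma^2)}{N+C}. \tag{15}$$

**Step II. The cost of finitely many classes.** The resolvent identity and $\mathbb E\bar H=H$ give
$$\kappa_K=\kappa+\mathbb E\operatorname{tr}\big(Q_H(\bar H-H)\bar H^{-1}(\bar H-H)\big).$$
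We have $\bar H^{-1}\succeq cH^{-1}$ and $\mathbb E|\bar H-H|^3=O(K^{-3/2})$. Hence
$$\kappa_K\ge\kappa+c/K,\qquad \kappa_K=\kappa+\alpha_*/K+O(K^{-3/2}). \tag{16}$$

**Step III. The cost of finitely many samples per class.** Let $\Xi_n=\mathbb E\operatorname{Cov}(w_1\mid s_1,\dots,s_n)$. The matrix $H'=\bar H+(H-H_{w_1})/K$ is independent of class 1, and $H'^{-1}-\bar H^{-1}=O(1/K)$. Replace $\bar H$ by $H'$ in $\sigma$, and condition also on $w_2,\dots,w_K$, which can only decrease the norm. This gives
$$\sigma\ge\sqrt{\operatorname{tr}\big(\mathbb E[H'^{-1}QH'^{-1}]\,\Xi_n\big)}-C/K. \tag{17}$$
The matrix $\mathbb E[H'^{-1}QH'^{-1}]$ is uniformly positive definite, and tends to $Q_H$ as $K\to\infty$.

We use the Bernstein–von Mises theorem [16, Theorem 10.1]. It assumes that the model is differentiable in quadratic mean at $w$, with nonsingular information, that $w$ can be tested uniformly consistently against the complement of each neighborhood, and that the prior density is positive and continuous at $w$. It states that the posterior, rescaled by $\sqrt n$, approaches a normal law with data-dependent mean and with covariance the inverse information. The convergence is in total variation, in probability.

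Our classes form an exponential family with information $\Sigma_w$, and sample means provide the tests. By Assumption 1, the theorem applies at $\pi$-almost every $w$. For two independent posterior draws $w',w''$, it gives $\sqrt n(w'-w'')\Rightarrow\mathcal N(0,2\Sigma_w^{-1})$. By Fatou's lemma,
$$\liminf_{n\to\infty}n\operatorname{tr}(Q_H\Xi_n)\ge\beta.$$
Every posterior has a density, so each $\Xi_n$ is positive definite. Hence $\operatorname{tr}\Xi_n\ge c/n$ for all $n$.

Thus $\sigma\ge c/\sqrt n-C/K$ for all $K,n$. Either $\sigma^2\ge c'/n$, or $1/K\ge c'/\sqrt n\ge c'/n$. In both cases (15) and (16) prove (a). When $K,n\to\infty$, equation (17) gives $\sigma^2\ge\beta/n-o(\tau^2)$. This proves the lower bound in (b).

**Step IV. The matching upper bound.** The span of the $h_j$ is rotation invariant, so the row space of (2) does not depend on the choice of frame. Use the frame of A.2.3, and put $c_j=\int h_j\bar\rho\,d\gamma_r$. Then
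$$c_j\prec K^{-1/2},\qquad \hat c_j-c_j\prec N^{-1/2},\qquad \hat H-H\prec\tau,$$
$$\Phi_j(U)=\big(0,\ \operatorname{av}_i\nabla h_j(s_i)\xi_i^\top\big)\prec N^{-1/2}.$$

The map $\Phi_j$ is a polynomial whose coefficients are linear in finitely many empirical moments of the inputs. By (1) and (T), these moments are within $O_\prec(K^{-1/2})$ of the Gaussian moments. With Gaussian moments the polynomial vanishes on every frame, because orthogonal projections of a Gaussian vector are independent. Therefore $\Phi_j(\hat U)-\Phi_j(U)\prec K^{-1/2}N^{-1/2}$.

Let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $m$ in $L^2(\gamma_r)$. These estimates show that (2) adds to $\hat B$ the matrix
$$H^{-1}\operatorname{av}_i\nabla(\Pi_m\bar\rho)(s_i)\xi_i^\top+O_\prec(N^{-1/2}\tau^2).$$
So (14) holds for the corrected subspace, with $\rho_w-\Pi_m\rho_w$ in place of $\rho_w$ in (13). The gradient of this function still has mean zero over $w\sim\pi$. Step IV of A.2.2 therefore applies with $M$ replaced by
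$$M^{(m)}=\iint\nabla(\rho_w-\Pi_m\rho_w)\,\nabla(\rho_w-\Pi_m\rho_w)^\top\,d\gamma_r\,d\pi,$$
and gives $\alpha_m=\alpha_*+\operatorname{tr}(Q_HM^{(m)})$. By the Hermite expansion,
$$\operatorname{tr}M^{(m)}=\sum_{l>m}l\;\mathbb E\|(\Pi_l-\Pi_{l-1})\rho_w\|^2_{L^2(\gamma_r)}.$$
This is the tail of a series with sum $\operatorname{tr}M<\infty$, so $\alpha_m\to\alpha_*$. Letting first $N$ and then $m$ tend to infinity proves (b). ∎

#### A.2.5 Proof of Theorem 3.2 and Theorem 3.3(c)

Let $(\mathcal R,a)$ be $(\mathcal R_{\rm ce},\alpha)$ or $(\mathcal R_*,\alpha_*)$, and put $f(t)=at^{-1/2}+\beta t^{1/2}$.

Naive rounding can leave order $\sqrt N$ samples unused, which would change the second-order term. To avoid this, fix positive integers $i,j$, and set
$$z=\frac N{ij},\quad u=\lceil\sqrt z\,\rceil,\quad v=\lceil\sqrt{u^2-z}\,\rceil,\quad K=i(u+v),\quad n=j(u-v).$$
Then $v=O(N^{1/4})$, $0\le N-Kn=O(N^{1/4})$ and $K/n\to i/j$. Apply the expansion to these designs, and let $i/j$ approach $a/\beta$. This gives
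$$\min_{Kn\le N}\mathcal R(K,n)\le\frac qN\Big(\kappa+\frac{2\sqrt{a\beta}+o(1)}{\sqrt N}\Big). \tag{18}$$

Theorem 3.3(a) applies to both risks. Together with (18), it forces $1/K_N+1/n_N=O(N^{-1/2})$ for any minimizer. So $K_N$ and $n_N$ both have order $\sqrt N$, and the expansion applies to them. Since $K_Nn_N\le N$,
$$\mathcal R(K_N,n_N)\ge\frac qN\Big(\kappa+\frac{f(K_N/n_N)-o(1)}{\sqrt N}\Big).$$
The function $f$ diverges at $0$ and $\infty$, and has its unique minimum $2\sqrt{a\beta}$ at $a/\beta$. Comparison with (18) proves both claims. ∎

#### A.2.6 Proof of Proposition 4.1

The matrices $H,\Gamma,V,M$ commute with all signed permutations, so they are multiples of the identity. Hence $Q$ cancels from the ratios. The Gaussian Poincaré inequality $\operatorname{Var}_{\gamma_r}f\le\int|\nabla f|^2d\gamma_r$ and Jensen's inequality give
$$\operatorname{tr}M=\iint|\nabla\rho_w|^2d\gamma_r\,d\pi\ge\iint\rho_w^2\,d\gamma_r\,d\pi-1=\mathbb E\rho_w(s)-1\ge e^{\mathcal I}-1.$$

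For a product measure, the coordinate pairs of $(w,s)$ are independent and $\rho_w$ factorizes. Hence $H=H_1I$, $\Gamma=\Gamma_1I$ and $M=M_1z^{r-1}I$. Each off-diagonal entry of $H_w$ is a product of two independent copies of the one-dimensional $\mathbb E[e\mid w]$. This gives $V=(V_1+(r-1)u^2/H_1)I$.

Finally, $z>1$ because $\rho_w$ is nonconstant. In dimension one, Gaussian integration by parts gives $\mathbb E[e\mid w]=\mathbb E[s\mid w]=A'(w)$. This function is strictly increasing, so $u>0$. ∎
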